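\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\prank}{\mathtt{rank}_{\mathtt{psd}}}
\newcommand{\rprank}{\mathtt{rank}^{\mathbb{R}}_{\mathtt{psd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Three lower bounds on PSD-rank from one trace inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Wei and de Wolf proved three lower bounds on the positive semidefinite rank (PSD-rank) of a nonnegative matrix. They turn a factorization into quantum states and a measurement, and then use properties of quantum fidelity. We give a simpler proof that needs neither step. The usual trace bound on the rank of a matrix, applied to one block matrix, yields a single inequality that contains all three bounds. This inequality can beat each of them by an unbounded factor. We also give short proofs of the same authors' estimates for the nonequality and inner product matrices, and determine the PSD-rank of nonequality for every size.
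\end{abstract}

\section{Introduction}

\subsection{Background}

The \emph{PSD-rank} of a nonnegative matrix $P$, written $\prank(P)$, is the least size of positive semidefinite matrices $E_i,F_j$ with $P(i,j)=\Tr(E_iF_j)$. In optimization it measures the size of semidefinite descriptions of polytopes~\cite{GPT13,FMP12}. In communication complexity it measures the quantum resources needed to compute a matrix in expectation or to sample from a joint distribution~\cite{FMP12,JSWZ13}.

Very strong lower bounds are now known for matrices with special structure~\cite{LRS15,KL26,PP26}. Our subject is bounds that apply to every matrix and are given by a formula in its entries. The main result of Lee, Wei and de Wolf~\cite{LWW17} supplies three such formulas, whose definitions we recall in Section~\ref{sec:main}. It states that
\begin{equation}\label{eq:main}
\prank(P)\ \ge\ \max\{B_3(P),\,B_4(P),\,B_5(P)\}
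\end{equation}
for every nonnegative $P$ with column sums one.\footnote{These are Theorems 19, 24 and 29 of~\cite{LWW17}, with rescaled forms in Corollaries 21, 26 and 31. We use the numbering of the arXiv version throughout.}

Their proof has three stages. First, a factorization of minimum size is put in a normal form with $\sum_iE_i=I$ and $\Tr(F_j)=1$ (their Lemma~17). Second, $\Tr(F_sF_t)$ is bounded by a squared quantum fidelity, which is bounded in turn by a classical one through one direction of the Fuchs--Caves theorem~\cite{FC95} (their Facts~8 and~9, the latter quoted without proof). Third, the dimension is estimated, through the rank of an average of the $F_j$ for $B_3$, and through the traces of the $E_i$ for $B_4$ and $B_5$.

The bound $B_4$ does not need the second stage. Given the normal form, it is the familiar dimension bound for state discrimination; see~\cite{Nay99} and~\cite[Proposition~1]{HKL20}. Gribling, de Laat and Laurent~\cite[Section~5.1]{GLL19} recover $B_4$ from a hierarchy of semidefinite programs, and leave open how that hierarchy compares with the other two bounds. For $B_3$ and $B_5$ we know of no earlier proof essentially different from the original one.

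\subsection{Our results}

We prove \eqref{eq:main} without the first two stages. Let $R$ be the entrywise square root of $P$. We show that
\begin{equation}\label{eq:one}
\Tr(RZ)^2\ \le\ \prank(P)\cdot\fro{RZ}^2\qquad\text{for every entrywise nonnegative } Z.
\end{equation}
The proof takes an arbitrary factorization as it stands, and applies the triangle inequality and Cauchy--Schwarz. One choice of $Z$ then gives $B_3$, and another gives $B_5$, which is at least $B_4$. The argument uses no minimality, matrix inverse, trace norm or quantum fidelity, and it quotes nothing beyond elementary linear algebra. It is contained in Sections~\ref{sec:prelim} and~\ref{sec:main}.

The ingredients are known. The trace bound on rank is classical (see Alon~\cite{Alo09}), and a form of it is used for $B_3$ in~\cite{LWW17}. The block matrix with blocks $\sqrt{E_i}\sqrt{F_j}$ is, in other notation, the purification used by Jain, Shi, Wei and Zhang~\cite{JSWZ13}; see also~\cite[Section~2.2]{LW14}. Comparing a block matrix with the matrix of norms of its blocks is a standard device. For nonnegative rank, Fawzi and Parrilo~\cite{FP15} have a bound of a similar shape. Our contribution is inequality~\eqref{eq:one} and the observation that it contains all of~\eqref{eq:main}.

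The last two sections are supplements. Section~\ref{sec:compare} shows that \eqref{eq:one} is strictly stronger than~\eqref{eq:main}. Section~\ref{sec:specific} gives short proofs for three families of matrices studied in~\cite{LWW17}.

\section{Preliminaries}\label{sec:prelim}

A matrix is \emph{nonnegative} if its entries are, and \emph{stochastic} if in addition each column sums to one. We write $J$ for the all-ones matrix and $X^*$ for the conjugate transpose of $X$. The Frobenius norm is $\fro{X}=\Tr(XX^*)^{1/2}$. Cauchy--Schwarz gives $|\Tr(XY)|\le\fro{X}\fro{Y}$ and $\fro{XY}\le\fro{X}\fro{Y}$.

\begin{fact}\label{ft:trace}
Every square complex matrix $X$ satisfies $|\Tr(X)|^2\le\rank(X)\cdot\fro{X}^2$.
\end{fact}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the column space of $X$. Then $|\Tr(X)|=|\Tr(\Pi X)|\le\fro{\Pi}\fro{X}$, and $\fro{\Pi}^2=\rank(X)$.
\end{proof}

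\begin{definition}
A \emph{PSD-factorization of size $r$} of a nonnegative $m$-by-$n$ matrix $P$ consists of $r$-by-$r$ Hermitian positive semidefinite matrices $E_1,\ldots,E_m,F_1,\ldots,F_n$ with $P(i,j)=\Tr(E_iF_j)$ for all $i,j$. The least possible size is $\prank(P)$. The least size with real factors is $\rprank(P)$.
\end{definition}

\section{Three lower bounds from one inequality}\label{sec:main}

In this section $P$ is a nonnegative $m$-by-$n$ matrix and $R(i,j)=\sqrt{P(i,j)}$. Their $j$th columns are $P_j$ and~$R_j$.

\subsection{A trace bound for PSD-rank}

A factorization of size $r$ gives a block matrix $M$ of rank at most $r$ whose blocks have norms $R(i,j)$. We lift $Z$ to a block matrix $N$ aligned with $M$. Then no cancellation occurs in the trace of $MN$, and cancellation elsewhere can only lower the norm.

\begin{lemma}\label{lem:trace}
Every nonnegative $n$-by-$m$ matrix $Z$ satisfies $\Tr(RZ)^2\le\prank(P)\cdot\fro{RZ}^2$.
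\end{lemma}

\begin{proof}
Take any PSD-factorization $\{E_i\},\{F_j\}$ of $P$, of size $r$. Define block matrices $M$ and $N$ by
\[
M_{ij}=\sqrt{E_i}\sqrt{F_j},\qquad N_{ji}=\frac{Z(j,i)}{R(i,j)}\,(M_{ij})^*,
\]
with $N_{ji}=0$ if $R(i,j)=0$. The matrix $M$ is the block column of the $\sqrt{E_i}$ times the block row of the $\sqrt{F_j}$, so $\rank(MN)\le r$. Since $\fro{M_{ij}}^2=\Tr(E_iF_j)=R(i,j)^2$, we have
\begin{align*}
\Tr(MN)&=\sum_{i,j}\Tr(M_{ij}N_{ji})=\sum_{i,j}R(i,j)Z(j,i)=\Tr(RZ),\\
\fro{(MN)_{ki}}&\le\sum_j\fro{M_{kj}}\fro{N_{ji}}\le\sum_jR(k,j)Z(j,i)=(RZ)(k,i).
\end{align*}
The second line gives $\fro{MN}\le\fro{RZ}$. Now apply Fact~\ref{ft:trace} to $MN$.
\end{proof}

\subsection{The bound $B_3$}

\begin{definition}[\cite{LWW17}]
Let $P$ be stochastic, and write $F(P_s,P_t)=\sum_i\sqrt{P(i,s)P(i,t)}=R_s^TR_t$. With $q$ ranging over probability distributions on the columns, define
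\[
\phi(q)=\Big(\sum_{s,t}q_sq_tF(P_s,P_t)^2\Big)^{1/2},\qquad B_3(P)=\max_q\frac{1}{\phi(q)^2}.
\]
\end{definition}

The matrix $S_q=R\,\diag(q)R^T=\sum_jq_jR_jR_j^T$ is positive semidefinite, and its columns are nonnegative combinations of the columns of $R$. Expanding the sum gives
\begin{equation}\label{eq:S}
S_q(i,i)=(Pq)_i,\qquad\fro{S_q}=\phi(q).
\end{equation}

\begin{theorem}[\cite{LWW17}]\label{thm:B3}
If $P$ is stochastic, then $\prank(P)\ge B_3(P)$.
\end{theorem}

\begin{proof}
Take $Z=\diag(q)R^T$ in Lemma~\ref{lem:trace}. By \eqref{eq:S}, $RZ=S_q$ has trace $1$ and norm $\phi(q)$.
\end{proof}

\subsection{The bounds $B_4$ and $B_5$}

\begin{definition}[\cite{LWW17}]
For stochastic $P$, define
\[
B_4(P)=\sum_i\max_jP(i,j),\qquad B_5(P)=\sum_i\max_q\frac{(Pq)_i}{\phi(q)},
\]
where the distribution $q$ is chosen separately for each $i$.
\end{definition}

\begin{theorem}[\cite{LWW17}]\label{thm:B5}
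If $P$ is stochastic, then $\prank(P)\ge B_5(P)\ge B_4(P)$.
\end{theorem}

\begin{proof}
A point mass $q$ has $\phi(q)=1$, so $B_5(P)\ge B_4(P)>0$.

Let $T_i=S_q/\phi(q)$, where $q$ attains the $i$th maximum in $B_5(P)$. This matrix is positive semidefinite with Frobenius norm one, so its eigenvalues lie in $[0,1]$ and $T_i^2\preceq T_i$. Choose a nonnegative $Z$ such that, for each $i$, the $i$th column of $RZ$ is the $i$th column of $T_i$. By~\eqref{eq:S},
\[
\fro{RZ}^2=\sum_i(T_i^2)(i,i)\le\sum_iT_i(i,i)=\Tr(RZ)=B_5(P).
\]
Lemma~\ref{lem:trace} therefore gives $B_5(P)^2\le\prank(P)\cdot B_5(P)$.
\end{proof}

This proves~\eqref{eq:main}. The rescaled bounds follow as in~\cite{LWW17}. For nonzero nonnegative $P$ and $k\in\{3,4,5\}$, let $B_k'(P)$ be the supremum of $B_k$ over the stochastic matrices obtained by multiplying the rows of $P$ by nonnegative numbers, deleting zero columns, and normalizing the other columns.

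\begin{corollary}[\cite{LWW17}]
$\prank(P)\ge\max\{B_3'(P),B_4'(P),B_5'(P)\}$.
\end{corollary}

\begin{proof}
Each of these operations can be performed on the factors $E_i,F_j$ without changing their size.
\end{proof}

\section{Comparison with the three bounds}\label{sec:compare}

Let $B_6(P)$ be the supremum of $\Tr(RZ)^2/\fro{RZ}^2$ over nonnegative $Z$ with $RZ\ne0$. The proofs above show that $\prank(P)\ge B_6(P)\ge\max\{B_3(P),B_4(P),B_5(P)\}$ for stochastic $P$. The second inequality can be far from tight. (We compare all four bounds without rescaling.)

\begin{example}
Take a projective plane with $k\ge4$ points on each line. It has $n=k^2-k+1$ points and $n$ lines. Let $L$ be its point-line incidence matrix, let $V=\frac12(I+J/k)$ be $k$-by-$k$, and put $P=(L/k)\otimes V$. Then
\[
B_6(P)\ge nk/4,\qquad\max\{B_3(P),B_4(P),B_5(P)\}\le2n\sqrt{k}.
\]
\end{example}

\begin{proof}
For $Z=L^T\otimes I$, the matrix $RZ$ is a multiple of $LL^T\otimes W$, where $W$ is the entrywise square root of $V$. The factor $LL^T=(k-1)I+J$ has trace $nk$ and squared norm at most $2nk^2$. The factor $W$ has trace at least $k/\sqrt2$ and squared norm $k$. Hence $B_6(P)\ge(n/2)(k/2)$.

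The columns of $P$ are indexed by pairs $(\ell,a)$ with $\ell$ a line. All entries of $V$ are at least $1/(2k)$, so two columns with the same $\ell$ have $F\ge1/2$. If $w$ is the marginal of $q$ on lines, it follows that $\phi(q)\ge\|w\|_2/2\ge1/(2\sqrt n)$. Thus $B_3(P)\le4n\le2n\sqrt k$. For a row $i=(x,b)$, the point $x$ lies on $k$ lines, so
\[
(Pq)_i\le\frac1k\sum_{\ell\ni x}w_\ell\le\frac{\|w\|_2}{\sqrt k}\le\frac{2\phi(q)}{\sqrt k}.
\]
Summing over the $nk$ rows gives $B_4(P)\le B_5(P)\le2n\sqrt k$.
\end{proof}

\section{The PSD-rank of specific matrices}\label{sec:specific}

\subsection{The nonequality function}

Let $A_n=J-I$ be $n$-by-$n$. Using Latin squares and roots of unity, Lee, Wei and de Wolf~\cite[Section~6.1]{LWW17} construct factorizations of size $r$ for $A_{r^2}$ when $r$ is odd and for $A_{r^2-1}$ when $r$ is even. Heinosaari, Kerppo and Lepp\"aj\"arvi~\cite{HKL20} record the case of $A_{r^2}$ with $r$ even as unknown in general, and note that it follows in dimensions that have a SIC-POVM. The real PSD-rank was determined in~\cite[Example~5.1]{FGPRT15}.

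One argument covers all these cases. We keep the column factors of the form $I-G$ from~\cite{LWW17}, but find the matrices $G$ by maximizing a determinant, as in the classical proof of Auerbach's lemma. Unlike the earlier factors, ours are not given by a formula.

\begin{theorem}\label{thm:NE}
Let $n\ge2$. Then $\prank(A_n)=\lceil\sqrt n\,\rceil$, and $\rprank(A_n)$ is the least $r$ with $r(r+1)/2\ge n$.
\end{theorem}

\begin{proof}
Let $H$ be the real vector space of Hermitian (respectively, real symmetric) $r$-by-$r$ matrices. Its dimension is $d=r^2$ (respectively, $d=r(r+1)/2$). A factorization of $A_n$ in $H$ forces $n=\rank(A_n)\le d$. For the converse it suffices to factor $A_d$, which contains $A_n$ whenever $n\le d$.

The set $K$ of positive semidefinite matrices of trace one in $H$ is compact and spans $H$. Let $\Delta$ denote the determinant of $d$ vectors of $H$ in a fixed basis, and choose $E_1,\ldots,E_d\in K$ maximizing $|\Delta|$. The maximum is nonzero, so we can define $G_j\in H$ by
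\[
\Tr(XG_j)=\frac{\Delta(E_1,\ldots,E_{j-1},X,E_{j+1},\ldots,E_d)}{\Delta(E_1,\ldots,E_d)}\qquad\text{for all }X\in H.
\]
By maximality $\Tr(vv^*G_j)\le1$ for every unit vector $v$ (real, in the real case), so $I-G_j$ is positive semidefinite. Finally, $\Tr(E_i(I-G_j))=1-\delta_{ij}$.
\end{proof}

In particular $\rprank(A_n)/\prank(A_n)\to\sqrt2$, which is the separation of real from complex PSD-rank found in~\cite{LWW17}.

\subsection{Approximations of the identity}

\begin{theorem}[{\cite[Theorem~43]{LWW17}}]
If an $n$-by-$n$ matrix $P$ has ones on the diagonal and all other entries in $[0,\epsilon]$, then $\prank(P)\ge n/(1+\epsilon(n-1))$.
\end{theorem}

\begin{proof}
Take $Z=I$ in Lemma~\ref{lem:trace}. Here $\Tr(R)=n$ and $\fro{R}^2=\sum_{i,j}P(i,j)\le n(1+\epsilon(n-1))$.
\end{proof}

\subsection{The inner product function}

Let $\IP_n$ be the matrix with entries $\IP(x,y)=\sum_ix_iy_i\bmod2$, for $x,y\in\{0,1\}^n$. The next bound is that of~\cite[Section~6.3]{LWW17}, with a slightly better additive constant. We split the input as their quantum protocol does, and replace the protocol by an identity.

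\begin{theorem}
$\rprank(\IP_n)\le2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$ for $n\ge1$.
\end{theorem}

\begin{proof}
Write $x=x'x''$ and $y=y'y''$, where $x'$ and $y'$ have $k=\lfloor n/2\rfloor$ bits. Since $a\oplus b=(a-b)^2$ for bits $a,b$,
\[
\IP(x,y)=\big(\IP(x',y')-\IP(x'',y'')\big)^2.
\]
As matrices indexed by $(x,y)$, the two terms in the parentheses have at most $2^k-1$ and $2^{n-k}-1$ distinct nonzero rows. Their difference therefore equals $u_x^Tv_y$ for real vectors $u_x,v_y$ of dimension $2^k+2^{n-k}-2$. The matrices $u_xu_x^T$ and $v_yv_y^T$ form the required factorization.
\end{proof}

\end{document}
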